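\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title[The enhanced von Neumann algorithm in the plane]{A short proof of
linear convergence for the enhanced von Neumann algorithm in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The enhanced von Neumann algorithm approaches the origin within a compact
convex set $S$ by projecting onto the convex hull of all points found so far.
Pang proved that it converges linearly with rate $1/\sqrt{2}$ when $S$ is
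planar and the origin is a boundary point. We give a short proof based on one
identity between affine functions. It yields the stronger bound
$\|y_i\|\leq 8\cdot2^{-i}\sqrt{\area(S)}$, and an example shows that the rate
$1/2$ is optimal.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $A\in\mathbb{R}^{m\times n}$, let $K\subset\mathbb{R}^n$ be a closed convex
cone, and let $\bar u$ be an interior point of its dual cone. The conic system
\begin{equation}\label{eq:conic}
Ax=0,\quad \bar u^Tx=1,\quad x\in K
\end{equation}
is feasible exactly when the origin belongs to the compact convex set
\[
S:=\{Ap:\bar u^Tp=1,\ p\in K\}.
\]
The von Neumann algorithm looks for points $y_i\in S$ of small norm. It
minimizes $y_i^Ts$ over $s\in S$, and then moves to the point of least norm on
the segment from $y_i$ to the minimizer. Epelman and Freund \cite{EF00} showed
that $\|y_i\|$ tends to zero linearly if $0\in\intr(S)$. If $0\in\partial S$,
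the general guarantee is only $O(1/\sqrt{i})$.

Pang \cite{Pan14} studied the enhancement in which the segment is replaced by
the convex hull of all points generated. This is a case of the fully corrective
Frank--Wolfe method \cite{Hol74}, and is closely related to the algorithms of
\cite{Wol76,GJK88}. He proved that it terminates if $0\in\intr(S)$
\cite[Theorem 3.3]{Pan14}. His main result \cite[Theorem 3.6]{Pan14} treats the
boundary case: if $m=2$ and $0,y_0\in\partial S$, then the convergence is
linear with rate $1/\sqrt2$, in the sense that $\|y_i\|=O(2^{-i/2})$.

No regularity of $\partial S$ is assumed in that theorem. By comparison, the
linear rates in \cite{LJ15,PRS15} hold in all dimensions but concern polytopes.
Logarithmic oracle bounds for general convex sets in fixed dimension are
obtained in \cite{HWP26}, for different algorithms based on cutting planes.

\subsection{Contributions of this paper}

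We give a self-contained proof of Pang's theorem, with rate $1/2$ and an
explicit constant (Theorem \ref{thm:main}). The whole argument is in Subsection
\ref{sub:boundary}.

The proof in \cite{Pan14} is the only earlier one we know of. It first shows,
by examining the faces of a polygon, that the algorithm bisects $\partial S$ by
chords. A limiting argument then shows that the angles between the chord and
the supporting lines at its ends are eventually acute. From then on, the area
of the cap cut off by the chord is at least halved at each step. Finally, short
and long chords are treated separately, the former by trigonometry in the
tangent cone.

We keep Pang's ideas of following a chord and measuring an area, and make two
changes.
\begin{enumerate}
\item We record that the chord subtends an angle of at least $\pi/2$ at the
origin. Bisection then reduces to reading the signs of two coordinates.
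Moreover, $\|y_i\|^2$ is bounded directly by an area, so the length of the
chord needs no separate treatment.
\item We replace the area of the cap by the reciprocal of the signed area of
the triangle formed by the chord and the two supporting lines. This number is a
coefficient in an affine identity, and it at least quadruples at each step. No
acuteness and no limits are needed.
\end{enumerate}
These triangles, and the factor $4$, are not new. They go back to Archimedes'
quadrature of the parabola. The triangles underlie the sandwich algorithm with
the chord rule \cite{Rot92}, and their shrinking areas are used in the analysis
of that rule in \cite{DDY13}. We prove what we need from scratch.

Section \ref{sec:more}, which the proof does not use, shows that the rate $1/2$
is attained.

\subsection{Notation}

We write $\conv(C)$, $\aff(C)$, $\intr(C)$ and $\partial C$ for the convex
hull, affine hull, interior and boundary of a set $C$. If $C$ is closed and
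convex, $P_C(0)$ is its point of least Euclidean norm. For
$a,b\in\mathbb{R}^2$, let
\[
W(a,b):=\{\alpha a+\beta b:\alpha,\beta\geq0,\ \alpha+\beta\geq1\}.
\]
This is the shadow of the segment $[a,b]$ cast by a light at the origin. It is
convex and closed under multiplication by scalars $t\geq1$, so it contains
$W(c,d)$ whenever it contains $c$ and $d$.

\section{Algorithm}

The algorithm depends on \eqref{eq:conic} only through $S$, so we state it for
an arbitrary compact convex set.

\begin{algorithm}\label{alg}
(Enhanced von Neumann algorithm) Let $S\subset\mathbb{R}^m$ be compact and
convex, with $0\in S$.

01\quad Choose $y_0=s_0\in S$, and put $C_0=\{s_0\}$ and $i=0$.

02\quad While $y_i\neq0$

03\quad\qquad Choose any $s_{i+1}\in S$ minimizing $y_i^Ts$ over $s\in S$.

04\quad\qquad Put $C_{i+1}=C_i\cup\{s_{i+1}\}$ and
$y_{i+1}=P_{\conv(C_{i+1})}(0)$.

05\quad\qquad Increase $i$ by one.
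\end{algorithm}

When $m=2$ and $0,y_0\in\partial S$, this is \cite[Algorithm 3.4]{Pan14}. The
norms $\|y_i\|$ are nonincreasing. Since $0\in S$, line 3 gives
\begin{equation}\label{eq:sign}
y_i^Ts_{i+1}\leq0.
\end{equation}

\section{Analysis of Algorithm \ref{alg}}

For completeness we begin with the interior case. The proof is Pang's packing
argument, with distances in place of angles.

\begin{thm}\label{thm:finite}
(Termination) If $0\in\intr(S)$, then Algorithm \ref{alg} stops after finitely
many iterations.
\end{thm}

\begin{proof}
Let $S$ contain the closed ball of radius $\delta>0$ about $0$. If $y_i\neq0$
and $e=y_i/\|y_i\|$, then $e^Ts_{i+1}\leq-\delta$, while $e^Ts_j\geq\|y_i\|>0$
for $j\leq i$. So the points $s_j$ are more than $\delta$ apart, and the
compact set $S$ holds only finitely many of them.
\end{proof}

\subsection{When $0\in\partial S$}\label{sub:boundary}

From now on $m=2$. The boundary case is the one of interest, although we only
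use $0\in S$. Call $[a,b]$ a \emph{chord} of $C_i$ if $a,b\in C_i$ are linearly
independent and
\[
a^Tb\leq0,\qquad C_i\subset W(a,b).
\]
If $y_1\neq0$, then $[s_0,s_1]$ is a chord of $C_1$. Indeed, $s_0^Ts_1\leq0$ by
\eqref{eq:sign}, so linear dependence would put $0$ in $[s_0,s_1]$. The next
lemma supplies the later chords, and takes the place of
\cite[Theorem 3.5]{Pan14}.

\begin{lem}\label{lem:chord}
(Chords) Let $[a,b]$ be a chord of $C_i$, and write
$s:=s_{i+1}=\lambda b-\mu a$.
\begin{enumerate}
\item The point $y_i$ is the foot of the perpendicular from $0$ to
$\aff\{a,b\}$, and $\|y_i\|^2\leq\area(\conv\{0,a,b\})$.
\item If $y_{i+1}\neq0$, then $\lambda>0$ after exchanging the names of $a$ and
$b$ if necessary.
\item If $\lambda>0$, then $[a,s]$ is a chord of $C_{i+1}$, and $\aff\{a,s\}$
strictly separates $b$ from $0$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Since $a^Tb\leq0$, the origin lies in the disc with diameter $[a,b]$. So
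the foot $y$ lies in $[a,b]$ and $\|y\|\leq\frac12\|a-b\|$. Multiplying by
$\|y\|$ gives the area bound. As $y^Ta=y^Tb=\|y\|^2$, we have
$y^Tx\geq\|y\|^2$ on $W(a,b)\supset\conv(C_i)$. Hence $y=y_i$.

(2) If both coordinates of $s$ in the basis $a,b$ were nonpositive, then
$0\in\conv\{a,b,s\}$ and $y_{i+1}=0$.

(3) By (1) and \eqref{eq:sign}, $(\lambda-\mu)\|y_i\|^2=y_i^Ts\leq0$, so
$\mu\geq\lambda>0$. Thus $a$ and $s$ are independent, and
$a^Ts=\lambda a^Tb-\mu\|a\|^2\leq0$. In
\[
b=\frac{\mu}{\lambda}\,a+\frac1\lambda\,s
\]
the coefficients are positive and their sum exceeds $1$. This gives the strict
separation, and also $b\in W(a,s)$. Hence $C_i\subset W(a,b)\subset W(a,s)$.
\end{proof}

\begin{thm}\label{thm:main}
(Linear convergence with rate $1/2$) Let $S\subset\mathbb{R}^2$ be compact and
convex, with $0\in S$ and $y_0\in\partial S$. Then every iterate $y_n$ of
Algorithm \ref{alg} with $n\geq1$ satisfies
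\[
\|y_n\|^2\leq4^{3-n}\area(S).
\]
\end{thm}

\begin{proof}
We may assume $y_n\neq0$, so that Lemma \ref{lem:chord} gives successive chords
of $C_1,\dots,C_n$. Let $h_i(x)$ be the signed area of the triangle formed by
the $i$th chord and the point $x$, with the sign chosen so that $h_i(0)>0$. The
function $h_i$ is affine. By Lemma \ref{lem:chord}(1),
\begin{equation}\label{eq:area}
\|y_n\|^2\leq h_n(0)\leq\area(S),
\end{equation}
so we may also assume $n\geq3$.

To each point $c$ of the list $s_0,\dots,s_n$, attach a nonconstant affine
function $f_c$ with $f_c(c)=0$ and $f_c\geq0$ on $S$. For $c=s_0$ it exists
because $s_0\in\partial S$. For $c=s_{i+1}$ take $f_c(x)=y_i^T(x-c)$.

\textbf{The identity.} Let $[a,b]$ be the $i$th chord, where $2\leq i\leq n$.
By Lemma \ref{lem:chord}(3), there are points of $S$ strictly on both sides of
$\aff\{a,b\}$. So neither $f_a$ nor $f_b$ vanishes on this whole line, that is,
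$f_a(b)>0$ and $f_b(a)>0$. The affine function $f_a/f_a(b)+f_b/f_b(a)$ equals
$1$ at $a$ and at $b$, hence on the line $\{h_i=0\}$. Therefore there is a real
number $\kappa_i$ such that
\begin{equation}\label{eq:identity}
\frac{f_a(x)}{f_a(b)}+\frac{f_b(x)}{f_b(a)}+\kappa_ih_i(x)=1
\quad\mbox{for all }x\in\mathbb{R}^2.
\end{equation}
We evaluate it at three points. For $1\leq i<n$, write the $i$th chord as
$[a,b]$ and the next as $[a,s]$, where $s=s_{i+1}$. Let
$\tau=\area(\conv\{a,b,s\})$. Then $0<\tau\leq\area(S)$. We have $h_i(s)=\tau$
by \eqref{eq:sign}, and $h_{i+1}(b)=-\tau$ by Lemma \ref{lem:chord}(3).

\textbf{At the discarded point.} Since $y_i\perp a-b$, we have $f_s(b)=f_s(a)$.
So the identity for the chord $[a,s]$, at $x=b$, reads
$f_a(b)/f_a(s)+1-\kappa_{i+1}\tau=1$. Thus
\begin{equation}\label{eq:update}
\kappa_{i+1}=\frac{f_a(b)}{f_a(s)\,\tau}.
\end{equation}
In particular, $\kappa_2,\dots,\kappa_n\geq0$.

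\textbf{At the new point.} Let $i\geq2$ and $\rho=f_a(s)/f_a(b)>0$. The
identity for $[a,b]$, at $x=s$, gives $\rho+\kappa_i\tau\leq1$. Both summands
are nonnegative, so $\rho\leq1$ and $\rho\kappa_i\tau\leq\frac14$. Since
$\kappa_{i+1}=1/(\rho\tau)$, these two inequalities give
\begin{equation}\label{eq:growth}
\kappa_{i+1}\geq\frac1{\area(S)}\qquad\mbox{and}\qquad
\kappa_{i+1}\geq4\kappa_i.
\end{equation}
Hence $\kappa_n\geq4^{n-3}\kappa_3\geq4^{n-3}/\area(S)$.

\textbf{At the origin.} The identity for the $n$th chord, at $x=0\in S$, gives
$\kappa_nh_n(0)\leq1$. By \eqref{eq:area},
$\|y_n\|^2\leq1/\kappa_n\leq4^{3-n}\area(S)$.
\end{proof}

\begin{rem}
(Geometric meaning) If $\kappa_i>0$, the three terms of \eqref{eq:identity} are
the barycentric coordinates of $x$ in the triangle bounded by the chord and the
supporting lines at its ends. This triangle contains $0$ and has area
$1/\kappa_i$. The value $\kappa_i=0$ corresponds to parallel supporting lines,
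which therefore need no separate treatment.
\end{rem}

\begin{rem}
(Interior starting points) If $y_0\in\intr(S)$, an infinite run still satisfies
$\|y_n\|=O(2^{-n})$, with a constant depending on the run. Suppose first that
$s_0$ is an end of every chord. Then each step has the form
$s_{i+1}=\lambda s_i-\mu s_0$ with $\lambda>0$, so the run stays in a closed
halfplane $H$ bounded by $\aff\{0,s_0\}$, and Theorem \ref{thm:main} applies to
$S\cap H$. Otherwise $s_0$ is not an end of any chord from some index $k\geq2$
on, and $f_{s_0}$ is not needed there. Then \eqref{eq:update} gives
$\kappa_{k+1}>0$, and \eqref{eq:growth} holds for all $i>k$.
\end{rem}

\section{More on Algorithm \ref{alg}}\label{sec:more}

One example shows that the rate in Theorem \ref{thm:main} is optimal, and that
the theorem cannot be strengthened to a contraction of $\|y_i\|$ at every late
step. The example uses the freedom to choose among minimizers in line 3.

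\begin{prop}\label{prop:sharp}
(Sharpness) There are a compact convex set $S\subset\mathbb{R}^2$ and an
infinite run of Algorithm \ref{alg}, with $0,y_0\in\partial S$, such that
\[
\lim_{i\to\infty}\|y_i\|^{1/i}=\frac12\qquad\mbox{and}\qquad
\limsup_{i\to\infty}\frac{\|y_{i+1}\|}{\|y_i\|}=1.
\]
\end{prop}

\begin{proof}
Write $(a,t,b)$ for the triangle with base $[a,b]$ and apex $t$. Each of the
moves
\[
L:(a,t,b)\mapsto\Big(a,\frac{a+t}2,\frac{t+b}2\Big),\qquad
R:(a,t,b)\mapsto\Big(\frac{a+t}2,\frac{t+b}2,b\Big)
\]
produces a subtriangle with a quarter of the area. Start from
$T_1=((0,0),(1,0),(1,1))$ and apply $L$ once, $R$ twice, $L$ three times, and
so on. Move $i$ takes $T_i=(a_i,t_i,b_i)$ to $T_{i+1}$, and the $k$th block of
equal moves ends with move $n_k=k(k+1)/2$.

On the vectors $u=t-a$ and $v=b-t$, the moves act by
$(u,v)\mapsto\frac12(u,u+v)$ and $(u,v)\mapsto\frac12(u+v,v)$. So $u$ and $v$
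keep nonnegative coordinates, and the base is the longest side. After $j$ equal
moves, the base vector $u+v$ becomes $2^{-j}((j+1)u+v)$ or
$2^{-j}(u+(j+1)v)$. Thus
\begin{equation}\label{eq:base}
j\mbox{ equal moves scale the base length by a factor in }
[2^{-j},(j+1)2^{-j}].
\end{equation}
The first $i$ moves meet $O(\sqrt i)$ blocks, so $T_i$ has base length
$2^{-i+o(i)}$. Its height $H_i$ is then also $2^{-i+o(i)}$. The triangles
shrink to a point, which we translate to the origin. Let $S$ be the closed
convex hull of all the $a_i$ and $b_i$, so that $0\in S\subset T_1$.

Let $\theta_i$ be the barycentric weight of $t_i$ in the point $0\in T_i$. If
moves $i$ and $i+1$ differ, the weights of $t_i$ in the vertices of $T_{i+2}$
are $\frac14,\frac12,\frac12$. Hence $\theta_{n_k}\geq\frac14$. Also, $T_{i+1}$
meets the base of $T_i$ only in an end of its own base, so $\theta_i=0$ would
force $\theta_j=0$ for all $j\geq i$. Thus every $\theta_i$ is positive.

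\textbf{Claim: There is a run with $C_i=\{a_j,b_j:j\leq i\}$ in which
$[a_i,b_i]$ is a chord of $C_i$ for all $i\geq1$.}

Every $x\in T_1$ satisfies $a_1\leq x\leq b_1$ coordinatewise. In particular
$a_1\leq0\leq b_1$, so $b_1$ minimizes $a_1^Tx$ over $S$. Take $s_0=a_1$ and
$s_1=b_1$, which are independent since $\theta_1>0$.

Suppose the claim holds up to $i$. Say move $i$ is $L$, the other case being
symmetric, and put $s=b_{i+1}$. By Lemma \ref{lem:chord}(1), $y_i^Tx$ is a
decreasing function of the weight of $t_i$ in $x$. So $s$ minimizes it over
$T_{i+1}$, which contains $0$, while it is positive on $C_i$. As
$S\subset\conv(C_i\cup T_{i+1})$, we may take $s_{i+1}=s$. Now $0$ is a convex
combination of $a_i$, $s$ and $t_{i+1}=s+\frac12(a_i-b_i)$, with positive
weight on $t_{i+1}$. Solving for $s$ gives $s=\lambda b_i-\mu a_i$ with
$\lambda>0$, and Lemma \ref{lem:chord}(3) proves the claim.

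For this run $\|y_i\|=\theta_iH_i>0$, so $0\in\partial S$ by Theorem
\ref{thm:finite}. Also $y_0\in\partial S$, because $y_0$ is a vertex of $T_1$.
Along $i=n_k$ we have $\|y_i\|=2^{-i+o(i)}$. Since $\|y_i\|$ is monotone and
$n_{k+1}/n_k\to1$, the first limit follows.

Finally, let $i=n_k-k+1$ be the first move of block $k\geq2$. The weights of
$t_i$ in the vertices of $T_{i+k}$ are $0$, $2^{-k}$ and $k2^{-k}$, so
$\theta_i\leq k2^{-k}$. By \eqref{eq:base} and the quartering of areas,
$H_{n_k}\geq2^{1-k}H_i/k$. Therefore $\|y_{n_k}\|\geq\|y_i\|/(2k^2)$. One of
the $k-1$ steps in between has ratio at least $(2k^2)^{-1/(k-1)}$, which tends
to $1$.
\end{proof}

\section{Conclusion}

In the plane, linear convergence of Algorithm \ref{alg} follows from the
inequality $a^Tb\leq0$ for the ends of the chord and the identity
\eqref{eq:identity}, and the worst-case rate is exactly $1/2$. Lemma
\ref{lem:chord} relies on the two ends of a chord forming a basis. The boundary
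case for $m>2$, raised in \cite{Pan14}, is not addressed by this argument.

\end{document}
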